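\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\numberwithin{equation}{section}
\numberwithin{thm}{section}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{\bf Eigenvalues of Spiked Sample Covariance Matrices,\\ One Sample at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Baik and Silverstein found the almost sure limits of the extreme sample eigenvalues in the spiked population model. We give a short proof of their result in its full generality, by following a gap in the spectrum while the samples are added one by one. The only random matrix theorem assumed is the Marchenko--Pastur law. The Bai--Yin theorem is obtained as the case without spikes.
\end{abstract}

\section{Introduction}

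Consider $n$ independent samples of a $p$-dimensional vector with standardized i.i.d.\ coordinates, where $p/n\to c\in(0,\infty)$. By the theorem of Marchenko and Pastur \cite{MP}, the non-zero eigenvalues of the sample covariance matrix fill out the interval with endpoints
\begin{equation}
  a=(1-\sqrt c)^2,\qquad b=(1+\sqrt c)^2 .
\end{equation}
If the fourth moment is finite, the largest and the smallest of them converge almost surely to $b$ and $a$. This harder fact \cite{YBK,BY} is known as the Bai--Yin theorem.

In Johnstone's spiked population model \cite{Johnstone}, finitely many population eigenvalues are moved away from $1$. Such an eigenvalue $\alpha$ creates a sample eigenvalue outside $[a,b]$ when $\alpha>1+\sqrt c$ or $\alpha<1-\sqrt c$, and that sample eigenvalue converges to
\begin{equation}
  \psi(\alpha):=\alpha+\frac{c\alpha}{\alpha-1}.
\end{equation}
For Gaussian samples the transition at the upper edge was found in \cite{BBP,Paul}. Baik and Silverstein \cite{BaikS} obtained the almost sure limits at both edges and for every $c$. They allow real or complex samples with finite fourth moment, and arbitrary population eigenvectors. Their proof rests on the exact separation theorem of Bai and Silverstein \cite{BS98,BS99}.

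The aim of this paper is to prove the same statements directly. We use the Marchenko--Pastur law, Burkholder's martingale inequality and elementary linear algebra. Other known proofs, and the origins of the method, are described in Subsection \ref{sec:discussion}.

\subsection{Model}

Let $Z_{ij}$, $i,j\ge1$, be i.i.d.\ complex (possibly real) random variables with
\begin{equation}
  \E Z_{11}=0,\qquad \E|Z_{11}|^2=1,\qquad \E|Z_{11}|^4<\infty .
\end{equation}
Throughout, $n=n(p)$ and $p/n\to c\in(0,\infty)$ as $p\to\infty$. Fix numbers $\alpha_1>\dots>\alpha_M>0$ and integers $k_1,\dots,k_M\ge0$, and put
\[
  r_j=k_1+\dots+k_j,\qquad r_0=0,\qquad r=r_M .
\]
For each $p$, let $T_p$ be a deterministic $p\times p$ Hermitian matrix whose eigenvalues are $\alpha_j$, taken $k_j$ times, and $1$, taken $p-r$ times. Its eigenvectors may depend on $p$ in any way. With $Z_p=(Z_{ij})_{i\le p,\,j\le n}$, the sample covariance matrix is
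\begin{equation}
  B_p=\frac1n\,T_p^{1/2}Z_pZ_p^*\,T_p^{1/2}.
\end{equation}
We write $s_1\ge\dots\ge s_p$ for the eigenvalues of $B_p$ and $\sigma_1\ge\dots\ge\sigma_p$ for those of $T_p$, suppressing the dependence on $p$.

\subsection{Results}

The following are Theorems 1.1--1.3 of \cite{BaikS}. Put $M_0=\#\{j:\alpha_j>1+\sqrt c\}$ and $M_1=\#\{j:\alpha_j\ge1-\sqrt c\}$.

\begin{thm}[case $c<1$]\label{thm1}
If $0<c<1$, then almost surely
\begin{align}
  s_{r_{j-1}+i}&\to\psi(\alpha_j), &&1\le j\le M_0,\quad 1\le i\le k_j, \label{eq:top}\\
  s_{r_{M_0}+1}&\to(1+\sqrt c)^2, \label{eq:topedge}\\
  s_{p-r+r_{M_1}}&\to(1-\sqrt c)^2, \label{eq:botedge}\\
  s_{p-r+r_{j-1}+i}&\to\psi(\alpha_j), &&M_1<j\le M,\quad 1\le i\le k_j. \label{eq:bot}
\end{align}
\end{thm}

\begin{thm}[case $c>1$]\label{thm2}
If $c>1$, then almost surely \eqref{eq:top} and \eqref{eq:topedge} hold and $s_n\to(1-\sqrt c)^2$. Moreover $s_{n+1}=\dots=s_p=0$.
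\end{thm}

\begin{thm}[case $c=1$]\label{thm3}
If $c=1$, then almost surely \eqref{eq:top} and \eqref{eq:topedge} hold and $s_{\min\{n,p\}}\to0$.
\end{thm}

\subsection{Discussion}\label{sec:discussion}

The usual modern proof reduces the problem to the zeros of an $r\times r$ determinant, following Benaych-Georges and Nadakuditi \cite{BGN}. A variant uses the spectral measure in the direction of a spike \cite{Noiry}. These reductions are short, but for the present model they need two substantial inputs. One is the Bai--Yin theorem at both edges. The other is the convergence of bilinear forms of the resolvent in arbitrary deterministic directions, as in \cite{BMP} or in the isotropic law used in \cite{BKYY}. The proof below needs neither input. A single estimate for a rank-one update locates the outliers and the edges together. Multiple spikes, critical spikes and the value $c=1$ require no additional argument.

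The idea is as follows. Let $A$ be Hermitian and let $u$ lie in a gap of its spectrum. Adding one normalized sample $yy^*$ to $A$ changes $\tr(u-A)^{-1}$. On average, this change is undone by moving $u$ to $u+\beta/n$, where $\beta=(1-\frac1n\tr(u-A)^{-1})^{-1}$. If $tn$ samples remain, the predicted final position of $u$ is therefore $z(u)=u+t\beta(u)$. To justify the prediction one must keep the Hilbert--Schmidt norm of the resolvent under control, and the bound that is needed is exactly the inequality $z'(u)\ge0$. We follow the two ends of an interval. After each step, this inequality can be restored at both ends by shrinking the interval, \emph{without changing either prediction}.

The closest earlier work is that of Chafa\"{\i} and Tikhomirov \cite{CT}. They prove the Bai--Yin limits in probability by the barrier method of Batson, Spielman and Srivastava \cite{BSS}, in the random form due to Srivastava and Vershynin \cite{SV}. They also ask whether the method extends to non-white populations. Webb and Lynch-Davies \cite{WL} recently used it for sharp sub-Gaussian tail bounds. Tracking a real point by the Sherman--Morrison formula is taken from this line of work. There the barrier stays on one side of the whole spectrum, and in \cite{CT,WL} the resolvent is controlled by extra shifts whose total cost must be estimated.

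Moving the spectral parameter along characteristics goes back to \cite{MP}; see \cite{SW} for a martingale version for Wigner matrices. The description of gaps of a limiting distribution by a condition $z'>0$ appears in \cite{MP,SC} and is central to \cite{BaikS}. What seems to be new here is the use of this condition, for the random matrix itself, as an a priori estimate which costs nothing and is available inside the spectrum.

Section \ref{sec:tools} states the two results that we quote. Section \ref{sec:count} contains the main argument, and the theorems are deduced in Section \ref{sec:proof}.

\section{Results of Marchenko, Pastur and Burkholder}\label{sec:tools}

\begin{prop}[\cite{MP}; see Chapter 3 of \cite{BSbook}]
Almost surely, the empirical eigenvalue distribution of $\frac1nZ_pZ_p^*$ converges weakly to the law with density $\sqrt{(b-x)(x-a)}/(2\pi cx)$ on $(a,b)$ and mass $\max\{0,1-1/c\}$ at $0$.
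\end{prop}

Since $B_p-\frac1nZ_pZ_p^*$ has rank at most $2r$, interlacing gives the same limit for $B_p$. The density is positive on $(a,b)$ and its total mass is $\lim\min\{n,p\}/p$. Hence, almost surely, for every fixed $i\ge1$,
\begin{equation}\label{eq:inner}
  \liminf s_i\ge b,\qquad \limsup s_{\min\{n,p\}+1-i}\le a .
\end{equation}
This is our only use of the Marchenko--Pastur law.

\begin{prop}[\cite{Burkholder}]
For $q\ge2$ there is a constant $C_q$ such that all real or complex martingale differences $D_1,\dots,D_m$ satisfy
\begin{equation}\label{eq:burk}
  \Bigl\|\sum_jD_j\Bigr\|_{L^q}\le C_q\Bigl(\sum_j\|D_j\|_{L^q}^2\Bigr)^{1/2}.
\end{equation}
\end{prop}

We recall a standard consequence. Let $H$ be a deterministic Hermitian matrix, and let the vector $x$ have independent coordinates with $\E x_i=0$, $\E|x_i|^2=1$ and $|x_i|\le R$. Then
\begin{equation}\label{eq:quad}
  \|x^*Hx-\tr H\|_{L^q}\le C_q'R^2(\tr H^2)^{1/2}.
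\end{equation}
Indeed, $x^*Hx-\tr H$ is the sum over $i$ of the martingale differences $H_{ii}(|x_i|^2-1)+2\operatorname{Re}\bigl(\bar x_i\sum_{j<i}H_{ij}x_j\bigr)$, and one applies \eqref{eq:burk} to the outer sum and then to the inner sums.

\section{Determination of the number of eigenvalues above a point}\label{sec:count}

For a $p\times p$ Hermitian matrix $A$ and real $u$, let $N_A(u)$ be the number of eigenvalues of $A$ greater than $u$. Call $u$ \emph{regular} for $A$ if it is not an eigenvalue and $\tr(u-A)^{-1}\ne n$. For regular $u$ and $t>0$, set
\[
  \beta_A(u)=\frac1{1-\frac1n\tr(u-A)^{-1}},\qquad
  K_A(u)=\beta_A(u)\,(u-A)^{-1},\qquad
  z_{A,t}(u)=u+t\beta_A(u).
\]
Directly from the definitions,
\begin{equation}\label{eq:ident}
  \beta_A=1+\frac1n\tr K_A,\qquad z_{A,t}'=1-\frac tn\tr K_A^2 .
\end{equation}
By the first identity and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:betabound}
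  \tr K_A(u)^2\le\frac nt\quad\Longrightarrow\quad|\beta_A(u)|\le1+\sqrt{\frac p{nt}} .
\end{equation}

An interval $[u,v]$ with $u<v$ is a \emph{gap} of $A$ if all its points are regular. The function $\tr(u-A)^{-1}$ is decreasing on every interval free of eigenvalues. Thus $[u,v]$ is a gap if and only if $u$ and $v$ are regular, $N_A(u)=N_A(v)$, and $\beta_A(u)$, $\beta_A(v)$ have the same sign.

\begin{lem}\label{lem:shrink}
Let $[u,v]$ be a gap of $A$, let $z=z_{A,t}$, and suppose $z(u)<z(v)$. Then $[u,v]$ contains a gap $[u',v']$ such that $z(u')=z(u)$, $z(v')=z(v)$, and $\tr K_A^2\le n/t$ at both $u'$ and $v'$.
\end{lem}

\begin{proof}
Let $u'$ be the last point of $[u,v]$ where $z=z(u)$, and $v'$ the first point of $[u',v]$ where $z=z(v)$. Then $z(u')<z<z(v')$ on $(u',v')$. So $z'\ge0$ at both ends, and \eqref{eq:ident} gives the bound.
\end{proof}

For the rest of this section, fix $\epsilon\in(0,1)$ and put $\kappa=n^{-1/20}$. The constants in $O(\cdot)$ depend only on $\epsilon$ and $c$. The next lemma is deterministic, and it holds for all large $p$ uniformly in $A$, $u$ and $y$.

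\begin{lem}\label{lem:step}
Let $u$ be regular for $A$, write $\beta=\beta_A(u)$ and $K=K_A(u)$, and suppose $\tr K^2\le n/\epsilon$. For $y\in\mathbb C^p$ put
\[
  \xi=y^*Ky-\frac1n\tr K,\qquad \eta=y^*K^2y,\qquad \zeta=\eta-\frac1n\tr K^2,
\]
and suppose $|\xi|\le\kappa$ and $|\zeta|\le2\kappa n$. Then $\hat u=u+\beta/n$ is regular for $\hat A=A+yy^*$, the number $\hat\beta=\beta_{\hat A}(\hat u)$ has the sign of $\beta$, and
\begin{equation}\label{eq:step}
  N_{\hat A}(\hat u)=N_A(u)+1_{\{\beta<0\}},\qquad
  \hat\beta-\beta=\frac{\beta\zeta}n+O\Bigl(\frac{\kappa(1+\eta)}n\Bigr).
\end{equation}
\end{lem}

\begin{proof}
Both $\|K\|/n$ and $(1+\eta)/n$ are $O(\kappa)$. We have $\hat u-A=(u-A)(I+K/n)$, and the last factor is positive definite and commutes with $A$. Hence $\hat u$ is not an eigenvalue of $A$, and $N_A(\hat u)=N_A(u)$. Put
\[
  L=\beta(\hat u-A)^{-1}=K(I+K/n)^{-1},\qquad\text{so that}\quad K-L=\frac1nKL .
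\]
In an eigenbasis of $K$, the diagonal matrices $KL$ and $L^2$ agree with $K^2$ entry by entry up to factors $1+O(\kappa)$. Using $\beta=1+\frac1n\tr K$, we get
\[
  d:=\beta-y^*Ly=1-\xi+\frac1n\,y^*KLy=1+O(\kappa).
\]
Therefore
\[
  \frac{\det(\hat u-\hat A)}{\det(\hat u-A)}=1-y^*(\hat u-A)^{-1}y=\frac d\beta
\]
is non-zero and has the sign of $\beta$. By interlacing, $N_{\hat A}(\hat u)-N_A(\hat u)$ is $0$ or $1$, and it is $1$ exactly when this ratio is negative. This proves the first formula in \eqref{eq:step}.

The Sherman--Morrison formula reads $\beta(\hat u-\hat A)^{-1}=L+Lyy^*L/d$. Taking traces and using $\beta=1+\frac1n\tr K$ again,
\[
  \beta\Bigl(1-\frac1n\tr(\hat u-\hat A)^{-1}\Bigr)
  =1+\frac1n\Bigl(\frac{\tr KL}n-\frac{y^*L^2y}d\Bigr)
  =1-\frac\zeta n+O\Bigl(\frac{\kappa(1+\eta)}n\Bigr).
\]
The right side differs from $1$ by $O((1+\eta)/n)=O(\kappa)$, so it is positive. Thus $\hat u$ is regular for $\hat A$, and the left side is $\beta/\hat\beta$. Since $\beta=O(1)$ by \eqref{eq:betabound}, taking reciprocals gives the second formula.
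\end{proof}

Now let $X_p$ be a $p\times n$ matrix with independent entries satisfying
\begin{equation}\label{eq:X}
  \E X_{ij}=0,\qquad \E|X_{ij}|^2=1,\qquad |X_{ij}|\le3n^{1/5},
\end{equation}
and let $S_p=\frac1nX_pX_p^*$. The law of the entries may depend on $p$.

\begin{prop}\label{prop:gap}
Fix $\delta>\epsilon+\sqrt{c\epsilon}$. Suppose that for each large $p$ we are given a Hermitian matrix $A$, a gap $[u,v]$ of $A$ and a number $x$, all deterministic, such that
\begin{equation}\label{eq:margin}
  z_{A,1+\epsilon}(u)+\delta\le x\le z_{A,1+\epsilon}(v)-\delta .
\end{equation}
Then almost surely, for all large $p$,
\[
  N_{A+S_p}(x)=N_A(u)+n\,1_{\{\beta_A(u)<0\}} .
\]
\end{prop}

\begin{proof}
Let $y_1,\dots,y_n$ be the columns of $X_p/\sqrt n$. For $0\le m\le n$ put
\[
  A_m=A+\sum_{j\le m}y_jy_j^*,\qquad t_m=1+\epsilon-\frac mn,\qquad z_m=z_{A_m,t_m}.
\]

\emph{Construction.} We define gaps $[u_m,v_m]$ of $A_m$ with $z_m(u_m)<z_m(v_m)$ and with $\tr K_{A_m}^2\le n/t_m\le n/\epsilon$ at both ends. Lemma \ref{lem:shrink} applied to $[u,v]$ gives $[u_0,v_0]$. Given $[u_m,v_m]$ with $m<n$, set
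\[
  \hat u_m=u_m+\frac1n\beta_{A_m}(u_m),\qquad \hat v_m=v_m+\frac1n\beta_{A_m}(v_m).
\]
Then $\hat v_m-\hat u_m>0$, because it is a convex combination of $v_m-u_m$ and $z_m(v_m)-z_m(u_m)$. If $[\hat u_m,\hat v_m]$ is a gap of $A_{m+1}$ and $z_{m+1}(\hat u_m)<z_{m+1}(\hat v_m)$, shrink it by Lemma \ref{lem:shrink} to obtain $[u_{m+1},v_{m+1}]$. Otherwise stop.

\emph{Fluctuations.} For $m<n$, let $\beta_m,\xi_m,\eta_m,\zeta_m$ be the quantities of Lemma \ref{lem:step} for $A_m$, $u_m$ and $y_{m+1}$. Set them equal to $0$ if $u_m$ is not defined. The construction up to $u_m$ depends only on $y_1,\dots,y_m$. Hence $(\zeta_m)$ and $(\beta_m\zeta_m)$ are martingale difference sequences, and $\beta_m=O(1)$ by \eqref{eq:betabound}. Apply \eqref{eq:quad} conditionally on $y_1,\dots,y_m$, with $q=60$. Since $(\tr K^4)^{1/2}\le\tr K^2\le n/\epsilon$, we get
\[
  \|\xi_m\|_{L^{60}}=O(n^{-1/10}),\qquad \|\zeta_m\|_{L^{60}}=O(n^{2/5}).
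\]
By \eqref{eq:burk}, each of the $3n$ variables
\begin{equation}\label{eq:three}
  \xi_m,\qquad \frac1n\sum_{j=0}^m\zeta_j,\qquad \frac1n\sum_{j=0}^mt_{j+1}\beta_j\zeta_j\qquad(0\le m<n)
\end{equation}
then has $L^{60}$ norm $O(n^{-1/10})$. So its modulus exceeds $\kappa$ with probability $O(n^{-3})$. By the Borel--Cantelli lemma, almost surely for all large $p$, all the variables \eqref{eq:three} and their analogues for $v_m$ have modulus at most $\kappa$. We assume this from now on. In particular $|\zeta_m|\le2\kappa n$, so Lemma \ref{lem:step} applies at both ends of every $[u_m,v_m]$, $m<n$, that is defined.

\emph{The construction does not stop.} Suppose that $[u_m,v_m]$ is defined and $m<n$. By Lemma \ref{lem:step}, the points $\hat u_m$ and $\hat v_m$ are regular for $A_{m+1}$, with the same value of $N_{A_{m+1}}$ and the same sign of $\beta_{A_{m+1}}$. So they bound a gap. For $j\le m$, the relation $t_j=t_{j+1}+1/n$ gives
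\[
  z_{j+1}(\hat u_j)-z_j(u_j)=t_{j+1}\bigl(\beta_{A_{j+1}}(\hat u_j)-\beta_j\bigr).
\]
Shrinking does not change the values of $z$ at the ends, so these differences telescope. By \eqref{eq:step}, the bounds on \eqref{eq:three}, and $\eta_j\le\zeta_j+1/\epsilon$,
\begin{equation}\label{eq:conserved}
  z_{m+1}(\hat u_m)-z_0(u)=\frac1n\sum_{j=0}^mt_{j+1}\beta_j\zeta_j+O\Bigl(\frac\kappa n\sum_{j=0}^m(1+\eta_j)\Bigr)=O(\kappa).
\end{equation}
The same holds for $v$. As $z_0(v)-z_0(u)\ge2\delta$, it follows that $z_{m+1}(\hat u_m)<z_{m+1}(\hat v_m)$ once $p$ is large, uniformly in $m$. The construction therefore reaches $m=n$.

\emph{Conclusion.} The sign of $\beta$ never changes, so \eqref{eq:step} shows that $N_{A_n}=N_A(u)+n\,1_{\{\beta_A(u)<0\}}$ on $[u_n,v_n]$. Since $t_n=\epsilon$, the estimates \eqref{eq:betabound} and \eqref{eq:conserved} give
\[
  u_n=z_n(u_n)-\epsilon\beta_{A_n}(u_n)\le z_0(u)+O(\kappa)+\epsilon+\sqrt{\epsilon p/n}<x
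\]
for large $p$. In the same way $v_n>x$. As $A_n=A+S_p$, the proof is complete.
\end{proof}

\section{Proof of Theorems \ref{thm1}, \ref{thm2} and \ref{thm3}}\label{sec:proof}

We first reduce to entries satisfying \eqref{eq:X} by truncating and centering, as is customary (compare \cite{YBK,BS98}).

\begin{lem}\label{lem:trunc}
For large $p$ there are matrices $X_p$ with independent entries satisfying \eqref{eq:X}, and numbers $\tau_p\to1$, such that $\|Z_p-\tau_pX_p\|=o(\sqrt n)$ almost surely.
\end{lem}

\begin{proof}
Let $W$ be the $p\times n$ matrix with entries $Z_{ij}1_{\{|Z_{ij}|>n^{1/5}\}}$. Define $\tau_pX_p=Z_p-W+\E W$, where $\tau_p>0$ normalizes the variance. Then $\tau_p\to1$, and \eqref{eq:X} holds for large $p$. The fourth moment gives $\E|W_{11}|=O(n^{-3/5})$, so $\|\E W\|=O(n^{2/5})$. It remains to bound $\|W\|$, which is at most the largest $\ell^1$ norm of a row or column of $W$.

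For every $\gamma>0$,
\[
  \sum_{i,j\ge1}\mathbb P\bigl(|Z_{ij}|^2>\gamma^2\max\{i,j\}\bigr)\le\sum_{m\ge1}2m\,\mathbb P\bigl(|Z_{11}|^2>\gamma^2m\bigr)<\infty .
\]
Hence $\max_{i\le p,\,j\le n}|Z_{ij}|=o(\sqrt n)$ almost surely. Fix $\gamma$ and put $V_{ij}=\min\{1,|W_{ij}|/(\gamma\sqrt n)\}$. Almost surely, for large $p$, we then have $|W_{ij}|=\gamma\sqrt n\,V_{ij}$ for all $i,j$. By convexity,
\[
  \E\,n^{V_{ij}/10}\le1+n^{1/10}\,\E V_{ij}=1+O(1/n).
\]
The sum $\Sigma$ of the $V_{ij}$ along a given row or column thus satisfies $\E\,n^{\Sigma/10}=O(1)$, and so $\mathbb P(\Sigma>30)=O(n^{-3})$. A union bound and the Borel--Cantelli lemma give $\|W\|\le30\gamma\sqrt n$ for all large $p$, almost surely. Since $\gamma$ is arbitrary, the lemma follows.
\end{proof}

Let $\tilde s_j$ be the ordered eigenvalues of $T_p^{1/2}S_pT_p^{1/2}$. Since $\|T_p\|$ is bounded, Lemma \ref{lem:trunc} and Weyl's inequality for singular values give $\max_j|\sqrt{s_j}-\tau_p\sqrt{\tilde s_j}|\to0$ almost surely. So \eqref{eq:inner} holds for the $\tilde s_j$, and it is enough to prove the limits for them. From now on we take $B_p=T_p^{1/2}S_pT_p^{1/2}$ and drop the tildes.

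\begin{prop}\label{prop:count}
Let $\theta\in\mathbb R\setminus\{\alpha_1,\dots,\alpha_M\}$ satisfy $|\theta-1|>\sqrt c$ and $\psi(\theta)>0$. Almost surely, for all large $p$,
\[
  N_{B_p}(\psi(\theta))=\begin{cases}N_{T_p}(\theta),&\theta>0,\\ n,&\theta<0.\end{cases}
\]
\end{prop}

\begin{proof}
Put $x=\psi(\theta)$ and $A=x(I-T_p^{-1})$. Then $B_p-x=T_p^{1/2}(A+S_p-x)T_p^{1/2}$, so $N_{B_p}(x)=N_{A+S_p}(x)$ by Sylvester's law of inertia.

Let $w=x(1-1/\theta)=\theta-1+c$, and note that $w\ne0,c$. The eigenvalues $x(1-1/\sigma_j)$ of $A$ lie in a fixed finite set which does not contain $w$, and at most $r$ of them are non-zero. Hence, uniformly for $u$ in a small neighborhood of $w$,
\[
  \frac1n\tr(u-A)^{-1}\to\frac cu,\qquad \beta_A(u)\to\frac u{u-c},\qquad u+\beta_A(u)\to\psi(u+1-c).
\]
Since $\psi'(\theta)=1-c/(\theta-1)^2>0$, we can fix $u<w<v$ in this neighborhood with
\[
  \psi(u+1-c)<x<\psi(v+1-c).
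\]
Choose $\delta$ small and then $\epsilon$ small. For all large $p$, the interval $[u,v]$ is then a gap of $A$ and \eqref{eq:margin} holds, so Proposition \ref{prop:gap} applies. On this gap $\beta_A$ has the sign of $w/(w-c)=x/\theta$, which is the sign of $\theta$. Finally, $N_A(u)=N_A(w)=\#\{j:1/\sigma_j<1/\theta\}$. This equals $N_{T_p}(\theta)$ if $\theta>0$, and $0$ if $\theta<0$.
\end{proof}

We work on the event of probability one where \eqref{eq:inner} holds and Proposition \ref{prop:count} holds for every rational $\theta$ satisfying its hypotheses. Below, $\theta$ always denotes such a number. For $\theta>0$ the proposition says that, for large $p$ and all $j$,
\begin{equation}\label{eq:sep}
  s_j>\psi(\theta)\iff\sigma_j>\theta .
\end{equation}
Note also that $\psi(1\pm\sqrt c)=(1\pm\sqrt c)^2$.

The large eigenvalues are treated in the same way for every $c$. Fix $i$; then $\sigma_i$ does not depend on $p$ for large $p$. Letting $\theta$ decrease to $\max\{\sigma_i,1+\sqrt c\}$ in \eqref{eq:sep} gives the upper bound in
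\begin{equation}
  \lim s_i=\psi\bigl(\max\{\sigma_i,1+\sqrt c\}\bigr).
\end{equation}
If $\sigma_i>1+\sqrt c$, the lower bound follows by letting $\theta$ increase to $\sigma_i$. Otherwise it is contained in \eqref{eq:inner}. This proves \eqref{eq:top} and \eqref{eq:topedge} in all three theorems. It remains to consider the small eigenvalues.

\subsection{When $c<1$}

The function $\psi(\theta)=\theta(\theta-1+c)/(\theta-1)$ is positive on $(0,1-\sqrt c)$. Fix $i$ and let $\sigma=\sigma_{p+1-i}$, which does not depend on $p$ for large $p$. Letting $\theta$ increase to $\min\{\sigma,1-\sqrt c\}$ in \eqref{eq:sep} gives the lower bound in
\begin{equation}
  \lim s_{p+1-i}=\psi\bigl(\min\{\sigma,1-\sqrt c\}\bigr).
\end{equation}
If $\sigma<1-\sqrt c$, the upper bound follows by letting $\theta$ decrease to $\sigma$. Otherwise it is contained in \eqref{eq:inner}. We have $\sigma\ge1-\sqrt c$ for the index in \eqref{eq:botedge}, and $\sigma=\alpha_j$ for the index in \eqref{eq:bot}. Theorem \ref{thm1} follows.

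\subsection{When $c>1$}

Every $\theta\in(1-c,1-\sqrt c)$ is negative and has $\psi(\theta)>0$. Proposition \ref{prop:count} therefore gives $s_n>\psi(\theta)$ for large $p$. Letting $\theta$ increase to $1-\sqrt c$ yields $\liminf s_n\ge a$, while $\limsup s_n\le a$ by \eqref{eq:inner}. The original matrix $B_p$ has rank at most $n$, so $s_{n+1}=\dots=s_p=0$. Theorem \ref{thm2} follows.

\subsection{When $c=1$}

Here $a=0$, and \eqref{eq:inner} already gives $s_{\min\{n,p\}}\to0$. Theorem \ref{thm3} follows.

\begin{thebibliography}{99}

\bibitem{BMP} Z. D. Bai, B. Q. Miao and G. M. Pan, On asymptotics of eigenvectors of large sample covariance matrix, \emph{Ann. Probab.} 35 (2007), 1532--1572.

\bibitem{BS98} Z. D. Bai and J. W. Silverstein, No eigenvalues outside the support of the limiting spectral distribution of large-dimensional sample covariance matrices, \emph{Ann. Probab.} 26 (1998), 316--345.

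\bibitem{BS99} Z. D. Bai and J. W. Silverstein, Exact separation of eigenvalues of large dimensional sample covariance matrices, \emph{Ann. Probab.} 27 (1999), 1536--1555.

\bibitem{BSbook} Z. D. Bai and J. W. Silverstein, \emph{Spectral Analysis of Large Dimensional Random Matrices}, 2nd ed., Springer, 2010.

\bibitem{BY} Z. D. Bai and Y. Q. Yin, Limit of the smallest eigenvalue of a large dimensional sample covariance matrix, \emph{Ann. Probab.} 21 (1993), 1275--1294.

\bibitem{BBP} J. Baik, G. Ben Arous and S. P\'ech\'e, Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices, \emph{Ann. Probab.} 33 (2005), 1643--1697.

\bibitem{BaikS} J. Baik and J. W. Silverstein, Eigenvalues of large sample covariance matrices of spiked population models, \emph{J. Multivariate Anal.} 97 (2006), 1382--1408; arXiv:math/0408165.

\bibitem{BSS} J. Batson, D. A. Spielman and N. Srivastava, Twice-Ramanujan sparsifiers, \emph{SIAM J. Comput.} 41 (2012), 1704--1721.

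\bibitem{BGN} F. Benaych-Georges and R. R. Nadakuditi, The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices, \emph{Adv. Math.} 227 (2011), 494--521.

\bibitem{BKYY} A. Bloemendal, A. Knowles, H.-T. Yau and J. Yin, On the principal components of sample covariance matrices, \emph{Probab. Theory Related Fields} 164 (2016), 459--552.

\bibitem{Burkholder} D. L. Burkholder, Distribution function inequalities for martingales, \emph{Ann. Probab.} 1 (1973), 19--42.

\bibitem{CT} D. Chafa\"{\i} and K. Tikhomirov, On the convergence of the extremal eigenvalues of empirical covariance matrices with dependence, \emph{Probab. Theory Related Fields} 170 (2018), 847--889.

\bibitem{Johnstone} I. M. Johnstone, On the distribution of the largest eigenvalue in principal components analysis, \emph{Ann. Statist.} 29 (2001), 295--327.

\bibitem{MP} V. A. Marchenko and L. A. Pastur, Distribution of eigenvalues for some sets of random matrices, \emph{Math. USSR-Sb.} 1 (1967), 457--483.

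\bibitem{Noiry} N. Noiry, Spectral measures of spiked random matrices, arXiv:1903.11731.

\bibitem{Paul} D. Paul, Asymptotics of sample eigenstructure for a large dimensional spiked covariance model, \emph{Statist. Sinica} 17 (2007), 1617--1642.

\bibitem{SC} J. W. Silverstein and S. I. Choi, Analysis of the limiting spectral distribution of large dimensional random matrices, \emph{J. Multivariate Anal.} 54 (1995), 295--309.

\bibitem{SW} P. von Soosten and S. Warzel, Random characteristics for Wigner matrices, arXiv:1906.10677.

\bibitem{SV} N. Srivastava and R. Vershynin, Covariance estimation for distributions with $2+\varepsilon$ moments, \emph{Ann. Probab.} 41 (2013), 3081--3111.

\bibitem{WL} M. Webb and M. Lynch-Davies, Sharp tail bounds for the extreme singular values of sub-Gaussian matrices, arXiv:2612.40048.

\bibitem{YBK} Y. Q. Yin, Z. D. Bai and P. R. Krishnaiah, On the limit of the largest eigenvalue of the large dimensional sample covariance matrix, \emph{Probab. Theory Related Fields} 78 (1988), 509--521.

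\end{thebibliography}

\end{document}
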